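# A Short Proof of Active Set Identification in the Hybrid Approach for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Fukushima showed that, along a convergent sequence produced by the smoothing continuation method, the smoothed problems eventually satisfy the LICQ and a simple threshold rule eventually finds the active index sets of the limit. Their hypotheses are the MPCC-LICQ at the limit and asymptotically weak nondegeneracy. We give a short, self-contained proof of this theorem. The coefficients in the gradient of a smoothed constraint satisfy an approximate complementary slackness relation, and both conclusions follow by letting these coefficients converge. We also derive the identification theorem for the index addition algorithm, under the MPCC-LICQ and the assumption that the subproblem solver returns finitely many points. For the index subtraction algorithm we prove the known inclusions under the latter assumption, and we show by an example that a further assertion needs an extra hypothesis.

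**Key Words.** mathematical program with complementarity constraints, active set identification, smoothing continuation method, MPCC-LICQ, asymptotically weak nondegeneracy, B-stationarity.

## 1 Introduction

Optimization models that contain an equilibrium or a lower-level decision often lead to a mathematical program with complementarity constraints (MPCC); see the monograph [5]. We write such a program as

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\ h(z)=0,\\
& G(z)\ge 0,\ H(z)\ge 0,\ G(z)^TH(z)=0,
\end{aligned}\tag{P}
$$

with twice continuously differentiable data $f:\Re^n\to\Re$, $g:\Re^n\to\Re^p$, $h:\Re^n\to\Re^q$ and $G,H:\Re^n\to\Re^m$.

Smoothing methods [2, 10] and regularization methods [8] approach (P) through an infinite sequence of nonlinear programs, whereas active set methods [3] decide which member of each complementary pair should vanish. Lin and Fukushima [4] combined the two ideas. They follow the smoothing method of Fukushima and Pang [2] and estimate the active sets by comparing each constraint value with a power of a residual, a device that goes back to Facchinei, Fischer and Kanzow [1]. A recent hybrid method, based on linear programs with equilibrium constraints, is due to Nurkanović and Leyffer [6].

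The main theorem of [4], Theorem 3.5 there, assumes the MPCC-LICQ and asymptotically weak nondegeneracy. It states that the smoothed problems eventually satisfy the LICQ and that the estimates are eventually exact. The only earlier proof known to us is the original one. It introduces abstract identification functions, verifies their defining conditions for the minimum residual, transfers them to the Fischer–Burmeister residual by an inequality of Tseng [9], and quotes the LICQ statement from [2]. Our aim is to replace this chain by one elementary inequality and one passage to the limit.

Section 2 fixes the definitions. Section 3 proves the main theorem (Theorem 3.1) and then treats the two modified algorithms of [4]. The proof of Theorem 3.1 uses only the definitions and Lemma 3.1. Section 4 contains a comparison with the original proof and an example. Theorem numbers quoted from [4] refer to its June 2004 version. We denote by $\mathcal F$ the feasible set of (P), by $\|\cdot\|$ the Euclidean norm, and by $\mathcal I_F(z)$ the set $\{i\mid F_i(z)=0\}$.

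## 2 Preliminaries

A point $z\in\mathcal F$ divides $\{1,\dots,m\}$ into the three sets

$$
\alpha(z):=\{i\mid G_i(z)>0\},\qquad \beta(z):=\{i\mid G_i(z)=H_i(z)=0\},\qquad \gamma(z):=\{i\mid H_i(z)>0\}.
$$

**Definition 2.1** The *MPCC-LICQ* holds at $z\in\mathcal F$ if the family

$$
\nabla g_l(z)\ (l\in\mathcal I_g(z)),\quad \nabla h_s(z)\ (s=1,\dots,q),\quad \nabla G_i(z)\ (i\in\mathcal I_G(z)),\quad \nabla H_i(z)\ (i\in\mathcal I_H(z))
$$

is linearly independent. For an ordinary nonlinear program, the *LICQ* is the linear independence of the gradients of all active constraints, and a *stationary point* is a KKT point.

**Definition 2.2** A point $z\in\mathcal F$ is *B-stationary* if $\nabla f(z)^Td\ge0$ for every $d$ in the tangent cone of $\mathcal F$ at $z$.

Each partition $(\alpha,\beta,\gamma)$ of $\{1,\dots,m\}$ defines the nonlinear program

$$
\begin{aligned}
\min\quad & f(z)\\
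\text{s.t.}\quad & g(z)\le0,\ h(z)=0,\\
& G_i(z)\ge0\ \ (i\in\alpha),\qquad G_i(z)=0\ \ (i\in\beta\cup\gamma),\\
& H_i(z)\ge0\ \ (i\in\gamma),\qquad H_i(z)=0\ \ (i\in\alpha\cup\beta).
\end{aligned}\tag{2.1}
$$

A stationary point $\hat z$ of (2.1) lies in $\mathcal F$ and satisfies

$$
\nabla f(\hat z)+\nabla g(\hat z)\lambda_g+\nabla h(\hat z)\lambda_h-\nabla G(\hat z)\lambda_G-\nabla H(\hat z)\lambda_H=0,\tag{2.2}
$$

where $\lambda_g\ge0$ and only functions that vanish at $\hat z$ carry nonzero multipliers. We say that $\hat z$ *passes the stopping test* if the computed multipliers satisfy $\lambda_{G,i},\lambda_{H,i}\ge0$ for all $i\in\beta(\hat z)$.

The following fact is classical [5, 7]. It is needed only for statements about termination.

**Lemma 2.1** *A stationary point $\hat z$ of (2.1) that passes the stopping test is B-stationary. The converse is true if the MPCC-LICQ holds at $\hat z$.*

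*Proof:* Let $d$ be tangent to $\mathcal F$ at $\hat z$. In the direction $d$, the active $g_l$ have nonpositive derivatives, $h$ has derivative zero, and $G_i,H_i$ have nonnegative derivatives for $i\in\beta(\hat z)$. For $i\notin\beta(\hat z)$, the active member of the pair vanishes on $\mathcal F$ near $\hat z$, so its derivative is zero. Hence (2.2) and the test give $\nabla f(\hat z)^Td\ge0$.

Conversely, let $i\in\beta(\hat z)$. By the MPCC-LICQ and the implicit function theorem, there is a $C^1$ curve with $z(0)=\hat z$ along which $G_i(z(t))=t$ and all other functions active at $\hat z$ remain zero. It lies in $\mathcal F$ for small $t\ge0$. Thus B-stationarity and (2.2) give $0\le\nabla f(\hat z)^Tz'(0)=\lambda_{G,i}$. The same argument gives $\lambda_{H,i}\ge0$. $\square$

## 3 Identification in the Hybrid Algorithms

### 3.1 The smoothed problems and their weights

For $\epsilon\ge0$, put

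$$
\phi_\epsilon(a,b):=a+b-\sqrt{a^2+b^2+2\epsilon^2},\qquad \Phi_{\epsilon,i}(z):=\phi_\epsilon(G_i(z),H_i(z)).
$$

The method of [2] solves, for positive parameters $\epsilon_k\to0$, the problems

$$
\min\ f(z)\quad\text{s.t.}\quad \Phi_\epsilon(z)=0,\ g(z)\le0,\ h(z)=0.\tag{$P_\epsilon$}
$$

From now on, $z^k$ is feasible to $(P_{\epsilon_k})$ and $z^k\to z^*$. By continuity, $z^*\in\mathcal F$.

**Definition 3.1** [2] Let the MPCC-LICQ hold at $z^*$. The sequence $\{z^k\}$ is *asymptotically weakly nondegenerate* if, for each $i\in\beta(z^*)$, every accumulation point of $\{\nabla\Phi_{\epsilon_k,i}(z^k)\}$ has the form $u\nabla G_i(z^*)+v\nabla H_i(z^*)$ with $u\ne0$ and $v\neq0$. The MPCC-LICQ makes these coefficients unique.

Fix one of the two residuals

$$
r(z):=\|\min(G(z),H(z))\|\qquad\text{or}\qquad r(z):=\|\Phi_0(z)\|,
$$

where the minimum is componentwise, and write $r_k:=r(z^k)$. Both residuals are continuous and vanish on $\mathcal F$, so $r_k\to0$.

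**Lemma 3.1** *For all $i$ and $k$, there are weights $u_i^k,v_i^k>0$ with $u_i^k+v_i^k=1$ such that*

$$
\nabla\Phi_{\epsilon_k,i}(z^k)=u_i^k\nabla G_i(z^k)+v_i^k\nabla H_i(z^k),\tag{3.1}
$$

$$
0<u_i^kG_i(z^k)=v_i^kH_i(z^k)\le r_k.\tag{3.2}
$$

*Proof:* Let $a:=G_i(z^k)$ and $b:=H_i(z^k)$. Feasibility says that $\sqrt{a^2+b^2+2\epsilon_k^2}=a+b$. Hence $a+b>0$ and $ab=\epsilon_k^2$, so $a,b>0$. The partial derivatives of $\phi_{\epsilon_k}$ at $(a,b)$ are therefore $u_i^k:=b/(a+b)$ and $v_i^k:=a/(a+b)$, which gives (3.1). Both products in (3.2) equal $ab/(a+b)$. This number is at most $\min\{a,b\}$, and also at most

$$
\frac{2ab}{a+b+\sqrt{a^2+b^2}}=\phi_0(a,b).\qquad\square
$$

Formula (3.1) is from [2]. Relation (3.2) says that the weights behave like multipliers satisfying complementary slackness up to the error $r_k$.

### 3.2 The basic hybrid algorithm

Fix $\tau>0$ and $\sigma\in(0,1)$, and put $\rho_k:=\tau r_k^\sigma$. The two choices of $r$ give the two identification functions of [4]. The estimates of the index sets are

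$$
\begin{aligned}
\alpha^k&:=\{i\mid G_i(z^k)>\rho_k,\ H_i(z^k)\le\rho_k\},\\
\beta^k&:=\{i\mid G_i(z^k)\le\rho_k,\ H_i(z^k)\le\rho_k\},\\
\gamma^k&:=\{i\mid G_i(z^k)\le\rho_k,\ H_i(z^k)>\rho_k\}.
\end{aligned}
$$

**Algorithm H** [4]**:**

**Step 0:** Take $\epsilon_0>0$ and $k:=0$.

**Step 1:** Compute a stationary point $z^k$ of $(P_{\epsilon_k})$.

**Step 2:** If $(\alpha^k,\beta^k,\gamma^k)$ is a partition of $\{1,\dots,m\}$, compute a stationary point of the corresponding problem (2.1), and stop if it passes the stopping test.

**Step 3:** Take $\epsilon_{k+1}\in(0,\epsilon_k)$, increase $k$ by one, and return to Step 1.

Parts (i) and (iii) of the next theorem contain [4, Theorem 3.5]. Stationarity of $z^k$ is not needed.

**Theorem 3.1** *Let $z^k$ be feasible to $(P_{\epsilon_k})$, where $0<\epsilon_k\to0$. Suppose that $z^k\to z^*$ and that the MPCC-LICQ holds at $z^*$. Then, for all sufficiently large $k$,*

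(i) *problem $(P_{\epsilon_k})$ satisfies the LICQ at $z^k$;*

(ii) *$\alpha(z^*)\subseteq\alpha^k$ and $\gamma(z^*)\subseteq\gamma^k$;*

(iii) *if $\{z^k\}$ is asymptotically weakly nondegenerate, then $(\alpha^k,\beta^k,\gamma^k)=(\alpha(z^*),\beta(z^*),\gamma(z^*))$.*

*Proof:* If an assertion failed for infinitely many $k$, it would fail along a subsequence on which all the weights converge. We may therefore assume that $u_i^k\to u_i$ and $v_i^k\to v_i$ for every $i$. Lemma 3.1 then gives

$$
\nabla\Phi_{\epsilon_k,i}(z^k)\to w_i:=u_i\nabla G_i(z^*)+v_i\nabla H_i(z^*),\qquad u_i+v_i=1,\qquad u_iG_i(z^*)=v_iH_i(z^*)=0.\tag{3.3}
$$

(i) By (3.3), each $w_i$ is a nontrivial combination of members of the MPCC-LICQ family at $z^*$, and different $i$ use different members. So the vectors $w_i$, $\nabla h_s(z^*)$ and $\nabla g_l(z^*)$, $l\in\mathcal I_g(z^*)$, are linearly independent. This proves (i), since linear independence survives small perturbations and $\mathcal I_g(z^k)\subseteq\mathcal I_g(z^*)$ for large $k$.

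(ii) If $G_i(z^*)>0$, then $G_i(z^k)>\rho_k$ for large $k$, because $\rho_k\to0$. If $u_i>0$, then $G_i(z^k)\le\rho_k$ for large $k$, because (3.2) gives

$$
\frac{G_i(z^k)}{\rho_k}\le\frac{r_k^{1-\sigma}}{\tau u_i^k}\to0.
$$

The same holds for $H_i$ and $v_i$. For $i\in\alpha(z^*)$ we have $G_i(z^*)>0$, hence $v_i=1$ by (3.3), and so $i\in\alpha^k$ for large $k$. The case $i\in\gamma(z^*)$ is symmetric.

(iii) For $i\in\beta(z^*)$, Definition 3.1 applied to $w_i$ gives $u_i,v_i>0$, and so $i\in\beta^k$ for large $k$. Thus the disjoint sets $\alpha^k,\beta^k,\gamma^k$ contain the respective parts of the partition $(\alpha(z^*),\beta(z^*),\gamma(z^*))$, and must equal them. $\square$

**Corollary 3.1** *Let the points $z^k$ used in Step 1 satisfy the hypotheses of Theorem 3.1(iii). Suppose that $z^*$ is B-stationary and that the solver returns $z^*$ for problem (2.1) with the partition $(\alpha(z^*),\beta(z^*),\gamma(z^*))$. Then Algorithm H stops at a B-stationary point after finitely many iterations.*

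*Proof:* By Theorem 3.1(iii), the algorithm computes $z^*$ unless it has stopped earlier. Now apply Lemma 2.1. $\square$

Second-order conditions on $\{z^k\}$ that guarantee the B-stationarity of $z^*$ are given in [2].

### 3.3 The index addition strategy

The modified algorithms of [4] dispense with asymptotically weak nondegeneracy by adjusting the partition one index at a time. To state them, put

$$
\mu_i^k:=\max\{G_i(z^k),H_i(z^k)\},\qquad \Delta(z):=\min_{i\notin\beta(z)}\big(G_i(z)+H_i(z)\big)>0\quad(z\in\mathcal F),
$$

with $\min\emptyset:=+\infty$.

**Algorithm HIA** [4]**:**

**Step 0:** Take $\epsilon_0,\theta_0>0$ and $k:=0$.

**Step 1:** Compute a stationary point $z^k$ of $(P_{\epsilon_k})$. Put $\alpha_0^k:=\alpha^k$ and $\beta_0^k:=\beta^k$, let $\gamma_0^k$ consist of the remaining indices, and put $j:=0$.

**Step 2:** Compute a stationary point $\hat z_j^k$ of (2.1) for the partition $(\alpha_j^k,\beta_j^k,\gamma_j^k)$. Stop if it passes the stopping test.

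**Step 3:** If some $i\notin\beta_j^k$ has $\mu_i^k<\theta_k$, form the next partition by moving such an index with the least $\mu_i^k$ into $\beta_j^k$, increase $j$ by one, and return to Step 2. Otherwise put $j_k:=j$.

**Step 4:** Take $\epsilon_{k+1}\in(0,\epsilon_k)$ and let $\theta_{k+1}$ be the least of $\theta_k$ and the numbers $\frac12\Delta(\hat z_j^k)$, $0\le j<j_k$. Increase $k$ by one and return to Step 1.

Let $S$ be the set of all computed points $\hat z_j^k$. Two assumptions are used in [4]. Since there are only finitely many problems (2.1), they can be written as follows.

**A1:** The set $S$ is finite.

**A2:** The limit $z^*$ is B-stationary and belongs to $S$.

Under A1, the nonincreasing sequence $\{\theta_k\}$ takes finitely many values, so it is eventually equal to some $\theta>0$. Also $\mu_i^k\to G_i(z^*)+H_i(z^*)$. Hence, for large $k$ and all $i\in\beta(z^*)$, $l\notin\beta(z^*)$,

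$$
\mu_i^k<\theta_k\quad\text{and}\quad\mu_i^k<\mu_l^k,\tag{3.4}
$$

$$
\mu_l^k>\theta_k\quad\text{if }\theta<\Delta(z^*).\tag{3.5}
$$

Call a partition *exact* if it equals $(\alpha(z^*),\beta(z^*),\gamma(z^*))$.

**Theorem 3.2** *Suppose that Algorithm HIA generates an infinite sequence $z^k\to z^*$ with $\epsilon_k\to0$, that the MPCC-LICQ holds at $z^*$, and that A1 holds. Then, for all sufficiently large $k$,*

(i) *problem $(P_{\epsilon_k})$ satisfies the LICQ at $z^k$;*

(ii) *the partition $(\alpha_j^k,\beta_j^k,\gamma_j^k)$ is exact for some $j=j_k'\le j_k$;*

(iii) *$j_k'=j_k$, provided that $\theta<\Delta(z^*)$ or A2 holds.*

*Proof:* Part (i) is Theorem 3.1(i). By Theorem 3.1(ii), we have $\alpha(z^*)\subseteq\alpha_0^k$ and $\gamma(z^*)\subseteq\gamma_0^k$ for large $k$. So the misplaced indices are precisely those of $\beta(z^*)\setminus\beta_0^k$. By (3.4), Step 3 moves all of them, and does so before it moves any other index. This proves (ii).

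If $\theta<\Delta(z^*)$, then (3.5) forbids any further move, so $j_k'=j_k$. Finally, A2 cannot hold under the present hypotheses: by Lemma 2.1, the algorithm would have stopped on computing $z^*$. $\square$

This contains [4, Theorem 3.7]. The clause involving A2 is really a termination statement, since an infinite run cannot satisfy both A2 and the MPCC-LICQ at $z^*$. If the stopping test is switched off, the proof of (i), (ii) and the first alternative in (iii) is unchanged. The condition $\theta<\Delta(z^*)$ then holds as soon as $z^*$ enters the update in Step 4.

### 3.4 The index subtraction strategy

Algorithm HIS of [4] uses a constant $\eta>0$ and a positive nonincreasing sequence $\{\xi_k\}$. It differs from Algorithm HIA in three places.

- In Step 1, $\alpha_0^k:=\{i\mid G_i(z^k)>\eta,\ H_i(z^k)\le\xi_k\}$ and $\gamma_0^k:=\{i\mid G_i(z^k)\le\xi_k,\ H_i(z^k)>\eta\}\setminus\alpha_0^k$. The remaining indices form $\beta_0^k$.
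- In Step 2, an unsolvable subproblem sends the algorithm to Step 4. In that event we put $j_k:=j$.
- In Step 3, a move is made if some $i\in\beta_j^k$ has $\mu_i^k>\theta_k$. Such an index with the greatest $\mu_i^k$ goes to $\alpha_j^k$ if $G_i(z^k)\ge H_i(z^k)$, and to $\gamma_j^k$ otherwise.

The number $\theta$ and relations (3.4)–(3.5) are available as before.

**Theorem 3.3** *Suppose that Algorithm HIS generates an infinite sequence $z^k\to z^*$ with $\epsilon_k\to0$, and that A1 holds. Then, for all sufficiently large $k$ and all $j\le j_k$,*

$$
\alpha_j^k\subseteq\alpha(z^*),\qquad\beta_j^k\supseteq\beta(z^*),\qquad\gamma_j^k\subseteq\gamma(z^*).
$$

*If also $\theta<\Delta(z^*)$, the last partition is exact for every sufficiently large $k$ at which the inner loop ends in Step 3.*

*Proof:* An index enters $\alpha_j^k$ only if $G_i(z^k)>\min\{\eta,\theta\}$. For large $k$ this forces $G_i(z^*)>0$, that is, $i\in\alpha(z^*)$. The inclusion for $\gamma_j^k$ is proved in the same way, and the one for $\beta_j^k$ follows by taking complements.

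If the loop ends in Step 3, every $i\in\beta_{j_k}^k$ has $\mu_i^k\le\theta_k$. When $\theta<\Delta(z^*)$, relation (3.5) gives $\beta_{j_k}^k\subseteq\beta(z^*)$, so all three inclusions are equalities. $\square$

The inclusions are the first assertion of [4, Theorem 3.9]. Its second assertion is discussed in Section 4.3.

## 4 Further Discussions

### 4.1 Comparison with the original proof

The proof of Theorem 3.1 differs from that of [4, Theorem 3.5] in three respects.

1. Asymptotically weak nondegeneracy is a condition on the weights, and (3.2) uses it in that form. There is no need to convert it into two-sided bounds on $G_i(z^k)/H_i(z^k)$, or to estimate degenerate and nondegenerate pairs separately.
2. Both residuals dominate $ab/(a+b)$, so they are handled together. Neither Tseng's inequality nor the abstract conditions on identification functions are needed.
3. The limit (3.3) also gives the LICQ, so no lemma is imported from [2].

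The continuity argument in part (i) is a standard one; see [2, 8, 10] for LICQ results of this type. The expression for $\phi_0$ in Lemma 3.1 and the ordering idea behind (3.4) both appear in the analysis of Algorithm HIA in [4]. The simplification comes from the use of (3.2).

### 4.2 Extensions

In parts (ii) and (iii) of Theorem 3.1, the MPCC-LICQ serves only to make the coefficients in Definition 3.1 unique. These parts need no constraint qualification if nondegeneracy is stated directly as $\liminf_k u_i^kv_i^k>0$ for $i\in\beta(z^*)$.

Moreover, $r_k$ may be any null sequence satisfying (3.2). Since $ab/(a+b)\le\sqrt{ab}=\epsilon_k$, we may take $r_k:=\epsilon_k$. With $\tau=1$ and $\sigma=1/2$, this gives the threshold $\sqrt{\epsilon_k}$ of [4, Remark 3.2].

### 4.3 Assumption A2 for Algorithm HIS

The second assertion of [4, Theorem 3.9] is that A1 and A2 make the last partition of Algorithm HIS exact for all large $k$. If the MPCC-LICQ holds at $z^*$, this is true for the reason given in Theorem 3.2: the algorithm stops on computing $z^*$. Without an extra hypothesis it is false. To see this, we add one complementary pair to an example of Scheel and Scholtes [7]:

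$$
\min\ z_1+z_2-z_3+(z_4-1)^2\quad\text{s.t.}\quad z_3-4z_1\le0,\quad z_3-4z_2\le0,
$$

with complementarity between $G(z):=(z_1,z_4)^T$ and $H(z):=(z_2,z_5)^T$.

The point $z^k:=(\epsilon_k,\epsilon_k,4\epsilon_k,1,\epsilon_k^2)$ is stationary for $(P_{\epsilon_k})$, with multipliers $(\frac12,\frac12)$ for $g$ and $(2,0)$ for $\Phi_{\epsilon_k}$. The limit $z^*=(0,0,0,1,0)$ is a global minimizer, hence B-stationary, and $\beta(z^*)=\{1\}$.

Take $\epsilon_k=4^{-k-1}$, $\eta=\frac12$, $\theta_0=2$, $\xi_0=1$, and $\xi_k=\epsilon_k^2/2$ for $k\ge1$. Since $\mu_i^k\le1$, no index is ever moved, so $j_k=0$ and $\theta_k=2$ throughout.

For $k=0$ the partition is exact, and the only stationary point of (2.1) is $z^*$. For $k\ge1$ we have $\beta_0^k=\{1,2\}$, and the only stationary point is the origin. At both points (2.2) forces $\lambda_{G,1}+\lambda_{H,1}=-2$, so the algorithm never stops. Thus $S=\{z^*,0\}$, and A1 and A2 hold, but $\beta_{j_k}^k\ne\beta(z^*)$ for every $k\ge1$.

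## 5 Conclusions

Under the MPCC-LICQ and asymptotically weak nondegeneracy, the identification theorem of Lin and Fukushima follows from the complementary slackness relation (3.2) and a single passage to the limit. Together with A1, the same argument gives their theorem on index addition without the nondegeneracy assumption. We have not addressed the question raised in [4] of finding an identification function that works under weaker conditions.
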